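# The Price of Independent Outputs in PAC-Bayes Bounds for Linear Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds have recently been extended from single-output to multivariate linear regression and applied to linear autoencoder (LAE) recommenders. We ask how much a bound can gain by treating the outputs jointly. For $n$ items and user histories of at most $s$ items, we study the KL divergence needed to move from a data-independent prior to a posterior of relative excess risk $\varepsilon$. For large $n$, the best prior pays $\Theta(ns\ln n/\varepsilon)$, although the model has $n^2$ parameters. The best prior with independent outputs pays $\varepsilon^{-\Theta(\sqrt s)}\,n\ln n$, and every Gaussian prior pays $\Omega(n^2)$. At a small constant accuracy and $s\approx\ln^2n$, independence therefore raises the cost from order $n\ln^3n$ to at least order $n^2/\ln^3n$. The separation carries over to the number of users needed by the multivariate bound. All results hold with or without the zero-diagonal constraint.

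## 1 Introduction

LAEs such as EASE [2] and EDLAE [3] are strong collaborative filtering models, each consisting of one $n\times n$ item-to-item matrix. They are routinely fitted to far fewer than $n^2$ users, so counting parameters does not explain their performance.

PAC-Bayes theory replaces the parameter count by the KL divergence between a posterior and a prior. Guo et al. [1] extended the single-output regression bound of Shalaeva et al. [4] to multivariate regression and applied it to LAEs under a relaxed hold-out squared error. Following Dziugaite and Roy [6], they compute it with an entrywise Gaussian prior. Their prior is centered at a model trained on other users, so the cost of finding a good LAE does not enter the bound.

We determine this cost and use it to answer a question raised by their extension: *what does a multivariate bound gain over $n$ single-output bounds?* Separate bounds use a separate prior for each row of the weight matrix, whereas a multivariate bound may couple the rows. Three difficulties arise.

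**Arbitrary Popularities**: Item frequencies may differ by any factor, and the optimal LAE is a dense matrix with no prescribed norm bound. One prior must cover all such models.

**Arbitrary Priors and Posteriors**: The failure of a particular prior says little about independence. A lower bound must allow every distribution for each row and every posterior.

**Weak Interaction between Distant Items**: The hold-out mask acts as a regularizer. A separation at constant accuracy needs a population in which many distant items nevertheless account for a constant share of the risk.

Our contributions are as follows.

- (Section 3) We show that the optimal KL cost is $\Theta(ns\ln n/\varepsilon)$ (Theorem 3.2). The optimal prior describes all rows through one short list of weighted histories.
- (Section 4) We show that independent rows change the dependence on $s$ from linear to exponential in $\sqrt s$ (Theorem 4.1). Coupling the rows through a Gaussian covariance does not help (Theorem 4.3).
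- (Section 5) We give a class of populations on which a fully empirical bound certifies a near-optimal LAE from $n\operatorname{polylog}n$ users. With row-independent or Gaussian priors, even the oracle bound needs $n^2/\operatorname{polylog}n$ users (Theorem 5.2).

Appendix A contains the proofs, Appendix B reviews related work, and Appendix C gives conclusions and limitations.

## 2 Preliminaries

**Notation**: Fix the retention probability $p\in(0,1)$, and put $q=1-p$ and $\kappa=q/p$. The positive constants $c,C$ depend only on $p$ and may change between occurrences. The constant $\varepsilon_0>0$ is sufficiently small in terms of $p$. The model class $\mathcal W$ is either $\mathbb R^{n\times n}$ or its zero-diagonal subspace, and $\Pi$ is the coordinate projection onto $\mathcal W$. Priors and posteriors are distributions on $\mathcal W$.

**Populations**: Let $\mathcal P(n,s)$ be the set of distributions $\mathcal M$ of histories $h\in\{0,1\}^n$ with $|h|\le s$ and $\tau=\mathbb E|h|>0$. Here $|h|$ is the number of ones. Write
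$$\Sigma=\mathbb E[hh^T],\qquad d_i=\Sigma_{ii},\qquad D=\operatorname{diag}(d),\qquad A=\Sigma+\kappa D.$$
Then $A_{ii}=d_i/p$, and Cauchy–Schwarz gives
$$\kappa D\preceq A\preceq(s+\kappa)D.\tag{1}$$
Item $i$ is *active* if $d_i>0$. Formulas involving inverses are evaluated on the active items and padded with zeros. The *popularity ratio* $\chi(\mathcal M)$ is the largest ratio $d_i/d_j$ between active items.

**Relaxed MSE [1]**: Each item of $h$ is kept independently with probability $p$, giving the input $x$ and the target $y=h-x$. The true risk is $R(W)=\mathbb E\|y-Wx\|^2$. Its empirical version over $m$ independent users is $R^{\rm emp}(W)$. Let $R^\circ=\min_{\mathcal W}R$ and $\|E\|_A^2=\operatorname{tr}(EAE^T)$. The minimizer has the closed form familiar from denoising LAEs [3].

**Lemma 2.1.** *There is a diagonal matrix $\Lambda$ with $\kappa D\preceq\Lambda\preceq D/p$ such that $W^\circ=\kappa(I-\Lambda A^{-1})$ minimizes $R$ on $\mathcal W$. For $W\in\mathcal W$,*
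$$R(W)-R^\circ=p^2\|W-W^\circ\|_A^2\ge pq\sum_{i,j}d_j(W_{ij}-W^\circ_{ij})^2.\tag{2}$$
*Moreover, $\|\Pi E\|_A\le C\|E\|_A$ for every matrix $E$.*

**Alquier's Bound [5]**: Fix a prior $\pi$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every posterior $\rho$ satisfies
$$\mathbb E_\rho R\le\mathrm{RH}(\rho):=\mathbb E_\rho R^{\rm emp}+\frac1\lambda\Big[\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta+\Psi\Big],\tag{3}$$
where $\Psi=\ln\mathbb E_\pi\mathbb E_{\rm sample}\,e^{\lambda(R-R^{\rm emp})}$. The LAE bound of [1] is (3) with $\Psi$ replaced by an upper bound.

**KL Cost**: A posterior is *$\varepsilon$-optimal* for $\mathcal M$ if $\mathbb E_\rho R\le R^\circ+\varepsilon\tau$. A model is $\varepsilon$-optimal if its point mass is. Since $R(0)=q\tau$, accuracy is measured relative to the trivial model. For a family $\mathcal F$ of priors, define
$$K_{\mathcal F}=\inf_{\pi\in\mathcal F}\ \sup_{\mathcal M\in\mathcal P(n,s)}\ \inf\{\mathrm{KL}(\rho\|\pi):\rho\text{ is }\varepsilon\text{-optimal for }\mathcal M\}.$$
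We write $K_{\rm all}$ for all priors, $K_{\rm row}$ for priors with independent rows, and $K_{\rm Gauss}$ for Gaussian priors of any mean and covariance.

The risk is a sum over rows. Hence $K_{\rm row}$ is also the least total KL term with which $n$ single-output bounds can reach accuracy $\varepsilon$. The entrywise Gaussian priors of [1] belong to both restricted families.

## 3 The KL Cost of LAEs

### 3.1 Approximation by Bounded Weights

We first show that a near-optimal model can be bounded independently of $n$ and of the popularities.

**Lemma 3.1.** *Let $\mathcal M\in\mathcal P(n,s)$ and $0<\eta,\varepsilon\le1/2$.*

*(a) There is $X_0$ with $\|X_0-\Lambda A^{-1}\|_A^2\le C\eta^2\tau$ whose columns have $\ell_1$ norm at most $\eta^{-C\sqrt s}$.*

*(b) There is an $(\varepsilon/2)$-optimal $W_0\in\mathcal W$ whose columns have $\ell_1$ norm at most $\varepsilon^{-C\sqrt s}$.*

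### 3.2 The Optimal Prior

All rows of $W^\circ$ come from the same matrix $A$, which is a nonnegative combination of matrices $hh^T$. Sparsifying this combination describes all rows at once, and this is optimal up to a constant.

**Theorem 3.2.** *Let $2\le s\le n$.*

*(a) For $1/n\le\varepsilon\le1/2$, there is a finite set $\mathcal C\subset\mathcal W$ with $\ln|\mathcal C|\le Cns\ln n/\varepsilon$ that contains, for every $\mathcal M\in\mathcal P(n,s)$, an $\varepsilon$-optimal model of operator norm at most $C\sqrt{\chi(\mathcal M)}$.*

*(b) If $\varepsilon\le\varepsilon_0$ and $s/\varepsilon\le n^{1/4}$, then*
$$c\,\frac{ns\ln n}{\varepsilon}\le K_{\rm all}\le C\,\frac{ns\ln n}{\varepsilon}.$$

## 4 The KL Cost under Restricted Priors

### 4.1 Priors with Independent Outputs

Our main result is stated as follows.

**Theorem 4.1.** *For $n\ge12$, $3\le s\le n$ and $0<\varepsilon\le\varepsilon_0$,*
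$$c\min\Big\{\varepsilon^{-c\sqrt s}\,n\ln n,\ \frac{n^2}{\ln^3n}\Big\}\le K_{\rm row}\le\varepsilon^{-C\sqrt s}\,n\ln n.$$
*The upper bound is attained by a prior with independent entries.*

Fix $\varepsilon\le\varepsilon_0$. If $s=o(\ln^2n)$, then $K_{\rm row}=n^{1+o(1)}$. At $s=\lceil\ln^2n\rceil$, however,
$$K_{\rm all}=\Theta(n\ln^3n),\qquad K_{\rm row}=\Omega(n^2/\ln^3n).$$

The square root comes from (1). After normalization, $A$ has condition number $O(s)$, so a row of its inverse can depend on items about $\sqrt s$ co-occurrence steps away. We construct a population in which each step doubles the number of relevant items. A row-independent prior must pay for their labels again in each row.

**Proposition 4.2.** *There is a constant $C_1$ with the following property. Let $1\le r\le\ell$ be integers with $6\ell r^22^\ell\le n$, and let $\varepsilon\le e^{-C_1\ell/r}$. For every prior $\pi$ with independent rows, there is $\mathcal M\in\mathcal P(n,3r^2)$ for which every $\varepsilon$-optimal posterior satisfies*
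$$\mathrm{KL}(\rho\|\pi)\ge c\,\frac{r2^\ell}{\ell^2}\,n\ln n.$$
*This population has $\tau\ge1$, $\chi(\mathcal M)\le8\ell^5$ and $\mathcal M(h=0)=1/2$.*

### 4.2 Gaussian Priors

A Gaussian prior may correlate the rows, but its cost is quadratic even for histories of two items.

**Theorem 4.3.** *For $n\ge4$, $2\le s\le n$ and $0<\varepsilon\le1/2$,*
$$\frac{(\lfloor n/2\rfloor-1)^2}{2}\ln\frac{pq^3}{4\varepsilon}\le K_{\rm Gauss}\le Cn^2\sqrt s\,\ln\frac1\varepsilon.$$

## 5 The Number of Users Needed by the Bound

In (3), one might hope to offset a large KL term by increasing $\lambda$. The next lemma rules this out, even when $\Psi$ is known exactly.

**Lemma 5.1.** *Suppose $\mathcal M(h=0)\ge1/2$ and every $\varepsilon$-optimal posterior has $\mathrm{KL}(\rho\|\pi)>m\ln2$. Then for each $\lambda>0$, with probability at least $1-\delta$, every $\rho$ has $\mathrm{RH}(\rho)>R^\circ+\varepsilon\tau$.*

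For $\chi\ge1$, let $\mathcal P(n,s,\chi)$ consist of the populations in $\mathcal P(n,s)$ with $\tau\ge1$ and popularity ratio at most $\chi$.

**Theorem 5.2.** *Let $n\ge12$, $2\le s\le n$ and $2/n\le\varepsilon\le\varepsilon_0$.*

*(a) There are a prior and a choice of $\lambda$ for which (3) yields a model $\hat W$ and a bound $\hat R$, both computed from the sample alone, with the following guarantee. If*
$$m\ge\frac{Cs^2\chi^2}{\varepsilon^2}\Big(\frac{ns\ln n}{\varepsilon}+\ln\frac1\delta\Big),$$
*then for every $\mathcal M\in\mathcal P(n,s,\chi)$, with probability at least $1-2\delta$,*
$$R(\hat W)\le\hat R\le R^\circ+\varepsilon\tau.$$

*(b) Let $s\ge\ln^2n$ and $\chi\ge8\log_2^5n$. Suppose that $\pi$ has independent rows and $m\le cn^2/\ln^3n$, or that $\pi$ is Gaussian and $m\le cn^2$. Then the conclusion of Lemma 5.1 holds for some $\mathcal M\in\mathcal P(n,s,\chi)$.*

For fixed $\varepsilon,\delta$ and the smallest $s,\chi$ allowed in (b), part (a) needs only $n\operatorname{polylog}n$ users.

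## Appendix A: Proofs of Theorems, Lemmas, and Propositions

Symbols introduced in a proof are local to it. In each KL lower bound, we draw a population from a finite family, assign an arbitrary $\varepsilon$-optimal posterior to each member, and bound the average KL. It follows that for some member, every $\varepsilon$-optimal posterior satisfies the bound.

### Proof of Lemma 2.1

Independence of the mask entries gives $\mathbb E[xx^T]=p^2A$ and $\mathbb E[yx^T]=pq(\Sigma-D)=pq(A-D/p)$. The gradient of $R$ at $\kappa(I-\Lambda A^{-1})$ is therefore $2pq(D/p-\Lambda)$.

Without the diagonal constraint, take $\Lambda=D/p$. With it, take $\Lambda_{ii}=1/(A^{-1})_{ii}$, so that $W^\circ\in\mathcal W$ and the gradient is orthogonal to $\mathcal W$. The bounds on $\Lambda$ follow from $1/A_{ii}\le(A^{-1})_{ii}\le1/(\kappa d_i)$.

Expanding the quadratic $R$ at $W^\circ$ and using (1) gives (2). Finally, the diagonal part of $E$ has squared $A$-norm $\sum_id_iE_{ii}^2/p\le\|E\|_A^2/q$. ∎

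### Proof of Lemma 3.1

(a) By (1), $N=D^{-1/2}AD^{-1/2}$ has spectrum in $[\kappa,s+\kappa]$. With $T_k$ the Chebyshev polynomial of degree $k$, define the polynomials
$$f(t)=\frac{T_k(1+2(\kappa-t)/s)}{T_k(1+2\kappa/s)},\qquad g(t)=\frac{1-f(t)}{t}.$$
On that interval, $|f|\le2(1+2\sqrt{\kappa/s})^{-k}$. This is at most $\eta$ for some $k\le C\sqrt s\ln(1/\eta)$.

Set $X_0=\Lambda D^{-1}g(AD^{-1})$. Since $AD^{-1}=D^{1/2}ND^{-1/2}$,
$$\Lambda A^{-1}-X_0=\Lambda D^{-1/2}f(N)N^{-1}D^{-1/2}.$$
Its squared $A$-norm is at most $\eta^2\kappa^{-1}\operatorname{tr}(\Lambda^2D^{-1})\le C\eta^2\tau$.

The maximum column $\ell_1$ norm is submultiplicative. For $AD^{-1}$ it is at most $s+\kappa$, because $\sum_i\Sigma_{ij}\le sd_j$. The absolute coefficients of $T_k$ sum to at most $3^k$, so the coefficients $f_j$ of $f$ satisfy
$$\sum_j|f_j|(s+\kappa)^j\le3^k(3+4\kappa/s)^k\le C^k.$$
Hence each column of $X_0$ has $\ell_1$ norm at most $C^k/p\le\eta^{-C\sqrt s}$.

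(b) Take $\eta=c\sqrt\varepsilon$ and $W_0=\kappa\Pi(I-X_0)$, and apply Lemma 2.1. ∎

### Proof of Theorem 3.2

We use the theorem of Batson, Spielman and Srivastava [7]. For vectors $v_j\in\mathbb R^n$ with $V=\sum_jv_jv_j^T$ and $\eta\in(0,1)$, there are weights $t_j\ge0$, at most $Cn/\eta^2$ of them nonzero, such that
$$(1-\eta)V\preceq\sum_jt_jv_jv_j^T\preceq(1+\eta)V.$$

**(a)** Restrict to the active items and divide $\Sigma,D,A,\Lambda$ by $\tau$. This leaves $W^\circ$ unchanged and makes $\operatorname{tr}D=1$. Let $\eta=c\sqrt\varepsilon$, let $B=\eta^{-C\sqrt s}$ be the bound in Lemma 3.1(a), and put
$$\gamma=\frac{\eta^2}{nB^2},\qquad A_\gamma=A+\gamma I.$$
The matrix $\Lambda A_\gamma^{-1}$ minimizes $\|X-\Lambda A^{-1}\|_A^2+\gamma\|X\|_F^2$. Comparison with $X_0$ gives
$$\|\Lambda A_\gamma^{-1}-\Lambda A^{-1}\|_A\le C\eta.\tag{4}$$

The matrix $A_\gamma$ is a nonnegative combination of matrices $hh^T$ with $1\le|h|\le s$, since singletons account for $\kappa D+\gamma I$. Sparsify it to at most $L=\lceil Cn/\eta^2\rceil$ terms. Each resulting coefficient is at most $2\operatorname{tr}A_\gamma\le C$.

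Delete the terms with coefficient below $\eta\gamma/(Ls)$. Their sum is at most $\eta\gamma I\preceq\eta A_\gamma$. Round the other coefficients down to powers of $1+\eta$. The result $\tilde A$ satisfies
$$(1-3\eta)A_\gamma\preceq\tilde A\preceq(1+\eta)A_\gamma.$$

Form $\tilde\Lambda$ from $\Lambda$ by zeroing the entries below $\eta^2/n$ and rounding the others down in the same way. Using $A\preceq A_\gamma$ and $(A_\gamma^{-1})_{ii}\le1/(\kappa d_i)\le1/(q\Lambda_{ii})$, we get
$$\|(\Lambda-\tilde\Lambda)A_\gamma^{-1}\|_A^2\le\sum_i\frac{(\Lambda_{ii}-\tilde\Lambda_{ii})^2}{q\Lambda_{ii}}\le C\eta^2,$$
$$\|\tilde\Lambda(\tilde A^{-1}-A_\gamma^{-1})\|_A\le\|\tilde\Lambda A_\gamma^{-1/2}\|_F\,\|A_\gamma^{1/2}\tilde A^{-1}A_\gamma^{1/2}-I\|_{\rm op}\le C\eta.$$
Together with (4) and Lemma 2.1, these show that $\tilde W=\kappa\Pi(I-\tilde\Lambda\tilde A^{-1})$ is $\varepsilon$-optimal when the constant in $\eta$ is small. The factorization
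$$\tilde\Lambda\tilde A^{-1}=(\tilde\Lambda D^{-1/2})(D^{1/2}\tilde A^{-1}D^{1/2})D^{-1/2}$$
gives $\|\tilde W\|_{\rm op}\le C\sqrt{\chi(\mathcal M)}$, as $\Pi$ at most doubles operator norms.

Let $\mathcal C$ consist of all models obtained in this way. Each is determined by the active set, at most $L$ histories, and at most $L+n$ rounded numbers. A history has at most $(n+1)^s$ possible values. A rounded number has at most $C\eta^{-1}\ln(CLs/(\eta\gamma))\le n^C$. Thus $\ln|\mathcal C|\le CLs\ln n$, as required.

**(b)** The uniform prior on $\mathcal C$ gives the upper bound. For the lower bound, decrease $s$ by at most one and leave fewer than $s$ items inactive. We may then assume that $s$ is even, $s$ divides $n$, and $s/\varepsilon\le(2n)^{1/4}$.

*Step 1: The populations.* Put $L=\lfloor c_1s/\varepsilon\rfloor$ and $\alpha=s/L$, where $c_1\le1$ is chosen below. For small $\varepsilon_0$, we have $\varepsilon/c_1\le\alpha\le2\varepsilon/c_1\le1$.

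Draw $L$ independent uniform partitions of the items into blocks of size $s$. A user picks one of these partitions and one of its blocks uniformly. Let $E_l$ be the adjacency matrix joining distinct items in a common block of partition $l$, and let $E=L^{-1}\sum_lE_l$. Then $\tau=s$, $d_i=s/n$, and $A=(s/n)(I/p+E)$.

*Step 2: A good model estimates $E$.* The matrix $G=(I/p+E)^{-1}$ has operator norm at most $1/\kappa$ and satisfies
$$G=pI-p^2E+Z,\qquad Z=p^2E^2G\succeq0.$$
Without the diagonal constraint, $W^\circ=\kappa(I-G/p)$. With it, the factor $1/p$ in row $i$ becomes $1/(p+Z_{ii})$, a change of at most $Z_{ii}/p^2$. In both cases,
$$\|W^\circ-qE\|_F^2\le C\|Z\|_F^2\le C\operatorname{tr}E^4.$$

Let $\bar E=\mathbb EE_l=\frac{s-1}{n-1}(\mathbf 1\mathbf 1^T-I)$ and $F_l=E_l-\bar E$. Then $\|F_l\|_{\rm op}\le2s$ and $F_l\mathbf 1=0$. The matrix $\mathbb EF_l^2$ is permutation invariant and has trace at most $n(s-1)$, so $\mathbb EF_l^2\preceq sI$. By independence and $\operatorname{tr}(F_1F_2F_1F_2)\le\operatorname{tr}(F_1^2F_2^2)$,
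$$\mathbb E\operatorname{tr}(E-\bar E)^4\le L^{-4}(4Lns^3+3L^2ns^2)\le7n\alpha^2.$$
Also $\operatorname{tr}\bar E^4\le2s^4\le4n\alpha^2$. The triangle inequality for the Schatten 4-norm gives $\mathbb E\operatorname{tr}E^4\le Cn\alpha^2$.

Draw $W$ from the posterior. By (2),
$$\mathbb E\|W/q-E\|_F^2\le Cn(\varepsilon+\alpha^2)\le n\alpha/200,\tag{5}$$
where we choose first $c_1$ and then $\varepsilon_0$ small.

*Step 3: Estimating $E$ requires information.* Let $\mathcal S$ be the set of pairs $i<j$ with $W_{ij}\ge q/(2L)$. Match the items in each block of partition $l$ uniformly at random, and call the resulting perfect matching $M_l$.

A pair outside $\mathcal S$ that shares a block in $k$ partitions contributes at least $k/(4L^2)$ to the squared norm in (5). It belongs to $k/(s-1)$ matchings on average. A pair in $\mathcal S$ that shares no block contributes at least $1/(4L^2)$. Hence
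$$\mathbb E\sum_l|M_l\setminus\mathcal S|\le\frac{nL}{25},\qquad\mathbb E|\mathcal S|\le\frac{nsL}{2}+\frac{nsL}{50}.$$
By Markov's inequality, the event
$$\mathcal A=\Big\{|\mathcal S|\le4nsL,\ \ \sum_l|M_l\cap\mathcal S|\ge nL/4\Big\}$$
has probability at least $1/2$.

Now draw $W$ from $\pi$ instead. The $M_l$ are then independent uniform perfect matchings, independent of $\mathcal S$. Any $k$ disjoint pairs lie in $M_l$ with probability $\prod_{j=1}^k(n-2j+1)^{-1}\le(e/n)^k$, because $(n-1)!!\ge(n/e)^{n/2}$. For fixed $\mathcal S$ and $u>0$, expanding over subsets of $\mathcal S$ gives
$$\mathbb E(1+u)^{|M_l\cap\mathcal S|}\le\exp(eu|\mathcal S|/n).$$
Take $u=n/(16esL)$. Since $sL\le\varepsilon\sqrt{2n}$, we have $u\ge e\sqrt n$ for small $\varepsilon_0$. The probability of $\mathcal A$ is now at most $(e/u)^{nL/4}\le n^{-nL/8}$.

The KL divergence between the two experiments is $\mathbb E\,\mathrm{KL}(\rho\|\pi)$. By data processing, it is at least $(nL/16)\ln n-\ln2\ge cns\ln n/\varepsilon$. ∎

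### Proof of Theorem 4.1

*Upper bound.* Take $W_0$ and $B=\varepsilon^{-C\sqrt s}$ from Lemma 3.1(b), and put $k=\lceil2B^2/\varepsilon\rceil$. Independently for each $j$, replace column $j$ by the average of $k$ independent random vectors. Each equals $B\operatorname{sgn}((W_0)_{ij})e_i$ with probability $|(W_0)_{ij}|/B$, and is zero with the remaining probability.

The column errors are independent and centered, so the expected risk increases by at most $\sum_jpd_jB^2/k\le\varepsilon\tau/2$. Thus some $\varepsilon$-optimal model equals $(B/k)Z$, where $Z\in\mathcal W$ is an integer matrix with $\sum_{i,j}|Z_{ij}|\le nk$.

Let each free entry of the prior independently equal $Bz/k$ with probability $\frac{n-1}{n+1}n^{-|z|}$, for $z\in\mathbb Z$. The point mass at this model has KL at most $nk\ln n+4n$.

*Lower bound.* We apply Proposition 4.2, proved next. Let $r_0=\lfloor\sqrt{s/3}\rfloor$ and $\varepsilon_0\le e^{-C_1}$. Choose the largest integer $\ell$ such that, with $r=\min\{r_0,\ell\}$,
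$$\ell\le r_0\ln(1/\varepsilon)/C_1\qquad\text{and}\qquad6\ell r^22^\ell\le n.$$
The value $\ell=1$ is admissible, and the chosen pair satisfies the hypotheses of the proposition.

If $\ell+1$ violates the first condition, then $\ell\ge c\sqrt s\ln(1/\varepsilon)$, so $2^\ell/\ell^2\ge c\varepsilon^{-c\sqrt s}$. If it violates the second, then $\ell r^22^\ell\ge cn$. The bound is then at least $cn^2\ln n/(r\ell^3)\ge cn^2/\ln^3n$. ∎

### Proof of Proposition 4.2

*Step 1: A chain of linear forms.* Let $T=\ell+r\le2\ell$. For $0\le t\le T$, put
$$a_t=\min\{(t+1)^2,r\},\qquad g_t=a_{t-1}\mathbf 1_{t>0}+a_t\mathbf 1_{t<T}.$$
Then $a_0=g_0=1$, $a_t=r$ for $t\ge\ell$, and $a_t\le g_t\le2a_t$.

Set $\omega_0=1$. For $t<\ell$, let $\omega_{t+1}=\omega_t/2$ if $\omega_t>\ell^{-4}$, and $\omega_{t+1}=2\omega_t$ otherwise. For $t\ge\ell$, let $\omega_{t+1}=\omega_t$. By induction,
$$\ell^{-4}/2\le\omega_t\le\max\{2^{-\min(t,\ell)},\,2\ell^{-4}\}.\tag{6}$$

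Take layers $0,\dots,T$, each with $2^\ell$ *nodes* indexed by $\{0,1\}^\ell$. Write a vector on the nodes as $\phi=(\phi_0,\dots,\phi_T)$. For $t<\ell$, let $U_t$ apply $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ to bit $t+1$. For $t\ge\ell$, let $U_t=I$. Each $U_t$ is symmetric and orthogonal.

For each $t<T$, consider the $2^\ell$ coordinates of
$$\sqrt2\,U_t\phi_t-\phi_{t+1},\qquad\phi_t-\sqrt2\,U_t\phi_{t+1},\qquad\text{or}\qquad\phi_t-\phi_{t+1},$$
according as $\omega_{t+1}/\omega_t$ is $1/2$, $2$ or $1$. Each coordinate is a linear form $z\cdot\phi$, where $z$ has two or three nonzero entries, all $\pm1$. Give it the weight $w_z=a_t\min\{\omega_t,\omega_{t+1}\}$. Checking the three cases gives
$$\sum_zw_z(z\cdot\phi)^2=\sum_{t<T}a_t\big\|\sqrt{\omega_t}\,U_t\phi_t-\sqrt{\omega_{t+1}}\,\phi_{t+1}\big\|^2.\tag{7}$$
In particular, $\sum_zw_zz_v^2=g_t\omega_t$ for a node $v$ in layer $t$.

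*Step 2: The population.* Let $n_0=6\ell r^22^\ell$ and $J=\lfloor n/n_0\rfloor$. For each node $v$ in layer $t$, create the items
$$(v,k,\sigma,j),\qquad1\le k\le a_t^2,\quad\sigma\in\{\pm1\},\quad j\in\mathbb Z_J.$$
There are at most $Jn_0\le n$ of them, and the remaining items are inactive. For each form $z$, sign $\xi$ and copy $j$, give probability $\theta w_z$ to the history
$$h(z,\xi,j)=\{(v,k,\xi z_v,j):z_v\ne0,\ k\text{ arbitrary}\}.$$
Choose $\theta$ so that these probabilities sum to $1/2$, and give the rest to the empty history.

Nonempty histories have between $2$ and $3r^2$ items, so $\tau\ge1$. An item in layer $t$ has popularity $\theta g_t\omega_t$, so (6) gives $\chi\le8\ell^5$. It also gives
$$\tau=2^{\ell+1}J\theta\sum_ta_t^2g_t\omega_t\le2^{\ell+2}J\theta\sum_{t\le2\ell}\Big((t+1)^62^{-t/2}+\frac2\ell\Big)\le C2^\ell J\theta.\tag{8}$$
Thus layer $0$ carries a constant share of all interactions.

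*Step 3: The optimal weights.* Fix a copy $j_0$. Lift a node vector $\phi$ to the item vector $f$ that equals $\sigma\phi_v/a_t^2$ at $(v,k,\sigma,j_0)$ and vanishes on the other copies. Then $h(z,\xi,j_0)\cdot f=\xi\,z\cdot\phi$, and hence
$$(Af)(v,k,\sigma,j_0)=\sigma\theta\Big[\sum_zw_zz_v(z\cdot\phi)+\mu_t\omega_t\phi_v\Big]=:\sigma\theta(\Gamma\phi)_v,\qquad\mu_t=\frac{\kappa g_t}{a_t^2}.$$

Let $V_0=I$ and $V_{t+1}=U_tV_t$. By (7), the substitution $\phi_t=\omega_t^{-1/2}V_t\zeta_t$ gives
$$\phi^T\Gamma\phi=\sum_{t<T}a_t\|\zeta_t-\zeta_{t+1}\|^2+\sum_{t\le T}\mu_t\|\zeta_t\|^2.$$
For a node $v_0$ in layer $0$, the solution of $\Gamma\phi=e_{v_0}$ is therefore $\phi_t=\psi_t\omega_t^{-1/2}V_te_{v_0}$. Here $\psi\in\mathbb R^{T+1}$ is the unique minimizer of
$$\sum_{t<T}a_t(\psi_t-\psi_{t+1})^2+\sum_{t\le T}\mu_t\psi_t^2-2\psi_0.\tag{9}$$

The lift of this solution satisfies $Af=\theta(e_{i^+}-e_{i^-})$, where $i^\pm=(v_0,1,\pm1,j_0)$. The matrix $A^{-1}$ is symmetric and invariant under flipping all signs $\sigma$. So for $i\in\{i^+,i^-\}$ and $u^\pm=(v,k,\pm1,j_0)$,
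$$\big|(A^{-1})_{iu^+}-(A^{-1})_{iu^-}\big|=\frac{|\phi_v|}{\theta a_t^2}.$$
For $t\ge\ell$, every entry of $V_t$ is $\pm2^{-\ell/2}$. Since $\Lambda_{ii}\ge\kappa\theta$, every node $v$ in such a layer satisfies
$$|W^\circ_{iu^+}-W^\circ_{iu^-}|^2\ge\frac{\kappa^4\psi_t^2}{\omega_\ell2^\ell r^4}.\tag{10}$$

*Step 4: The solution decays slowly.* Taking absolute values does not increase (9), so $\psi\ge0$. Put $F_t=a_t(\psi_t-\psi_{t+1})$ for $t<T$, and $F_T=0$. The stationarity equations are
$$F_t=F_{t+1}+\mu_{t+1}\psi_{t+1},\qquad F_0+\mu_0\psi_0=1.$$
In particular, $F_t\ge0$.

We show by backward induction that $F_t\le\beta\psi_t$, where $\beta=\sqrt{2\kappa}$. This holds at $T$. If it holds at $t+1$, then $\mu_{t+1}\le\beta^2/a_t$ gives
$$F_t\le(\beta+\beta^2/a_t)\psi_{t+1}.\tag{11}$$
Consequently,
$$\psi_t=\psi_{t+1}+\frac{F_t}{a_t}\ge F_t\Big(\frac1{\beta+\beta^2/a_t}+\frac1{a_t}\Big)\ge\frac{F_t}{\beta},$$
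which completes the induction.

It follows that $\psi_0\ge1/(\beta+\kappa)$ and, by (11), that $\psi_t\le(1+C/a_t)\psi_{t+1}$. Since $\sum_{t<T}1/a_t\le2+T/r\le4\ell/r$, we get $\psi_t\ge e^{-C\ell/r}$ for all $t$. The right side of (10) is thus at least
$$\gamma^2:=\frac{e^{-C\ell/r}}{\omega_\ell2^\ell r^4}.$$

*Step 5: Each row pays separately.* A *slot* is a pair $b=(v,k)$ with $v$ in a layer $t>\ell$. There are $r^32^\ell$ slots. Each contains $2J$ items of equal popularity, at least $\theta r\omega_\ell$. Independently for each slot, relabel its items by a uniform element $G_b$ of the group $\{\pm1\}\times\mathbb Z_J$, acting on $(\sigma,j)$. This defines the random population. Let $G=(G_b)_b$, and draw $W$ from the corresponding posterior.

Fix a row $i$ in layer $0$ and a slot $b$. Before relabeling, the optimal row restricted to $b$ is supported on the two items in the same copy as $i$. Its two values differ by at least $\gamma$. After relabeling, this restriction depends only on $G_b$, and its $2J$ possible values are pairwise at distance at least $\gamma$.

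Call $(i,b)$ *bad* if the same restriction of $W$ is at distance at least $\gamma/2$ from the optimal one. Unless the pair is bad, nearest-point decoding recovers $G_b$ from the row $W_{i*}$.

There are $M=2Jr^34^\ell$ pairs $(i,b)$. By (2), each bad pair adds at least $pq\,\theta r\omega_\ell\gamma^2/4$ to the excess risk. By (8), for a sufficiently large $C_1$,
$$M\cdot\frac{pq\,\theta r\omega_\ell\gamma^2}{4}=\frac{pq}{2}\,2^\ell J\theta\,e^{-C\ell/r}\ge10\,e^{-C_1\ell/r}\tau\ge10\,\varepsilon\tau.$$
The expected fraction of bad pairs is therefore at most $1/10$.

Let $\rho_i,\pi_i$ be the row marginals and $\mathrm I$ the mutual information. Summing over the rows in layer $0$,
$$\mathbb E\,\mathrm{KL}(\rho\|\pi)\ge\sum_i\mathbb E\,\mathrm{KL}(\rho_i\|\pi_i)\ge\sum_i\mathrm I(G;W_{i*})\ge\sum_{i,b}\mathrm I(G_b;W_{i*})\ge\frac25M\ln(2J).$$
The first inequality uses independence of the rows under $\pi$, and the third uses independence of the $G_b$. The last is Fano's inequality, combined with concavity of the binary entropy $H_2$ and $H_2(1/10)<\frac12\ln2$.

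Finally, $J\ge n/(2n_0)$ gives $M\ge nr2^\ell/(6\ell)$ and $\ln n\le\ln(2J)+\ln n_0\le C\ell\ln(2J)$. Substituting these proves the claim. ∎

### Proof of Theorem 4.3

*Upper bound.* Take $W_0$ and $B=\varepsilon^{-C\sqrt s}$ from Lemma 3.1(b). On the free entries, use independent priors $\mathcal N(0,B^2/n)$ and posteriors $\mathcal N((W_0)_{ij},\varepsilon/(2n))$. The noise adds at most $\varepsilon\tau/2$ to the risk, and the KL is at most $\frac{n^2}{2}\big(1+\ln(2B^2/\varepsilon)\big)$.

*Lower bound.* Let $k=\lfloor n/2\rfloor$ and draw a uniform permutation $g$ of $\{1,\dots,k\}$. A history is empty with probability $1/2$, and otherwise equals $\{i,k+g(i)\}$ for a uniform $i$. Then $\tau=1$, and all active popularities equal $1/(2k)$.

Inverting the $2\times2$ blocks of $A$ shows that $W^\circ$ equals $wP_g$ on rows $1,\dots,k$ and columns $k+1,\dots,2k$. Here $P_g$ is the permutation matrix, $w=q$ under the diagonal constraint, and $w=1/(1+p)\ge q$ without it.

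Project this block onto the matrices with zero row and column sums, a space of dimension $\nu=(k-1)^2$. Let $W'$ and $Z$ be the images of $W$ and $W^\circ$. Since
$$\operatorname{Cov}\big((P_g)_{ij},(P_g)_{i'j'}\big)=\frac{(\mathbf 1_{i=i'}-1/k)(\mathbf 1_{j=j'}-1/k)}{k-1},$$
the covariance of $Z$ is $vI$ with $v=w^2/(k-1)$. By (2), $\mathbb E_\rho\|W'-Z\|_F^2\le\nu\theta$, where $\theta=2k\varepsilon/(pq\nu)$.

The projected prior is Gaussian. In an eigenbasis of its covariance, let its means be $\mu_a$ and its variances $\gamma_a\ge0$. The Donsker–Varadhan inequality and a Gaussian integral give
$$\mathrm{KL}(\rho\|\pi)\ge-\frac\nu2-\ln\mathbb E_\pi e^{-\|W'-Z\|_F^2/(2\theta)}=-\frac\nu2+\frac12\sum_a\Big[\ln\frac{\theta+\gamma_a}{\theta}+\frac{(Z_a-\mu_a)^2}{\theta+\gamma_a}\Big].$$
Average over $g$, using $\mathbb E(Z_a-\mu_a)^2\ge v$ and $\ln(t/v)+v/t\ge1$ for $t>0$. The result is at least $\frac\nu2\ln(v/\theta)$, and $v/\theta\ge pq^3/(4\varepsilon)$. ∎

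### Proof of Lemma 5.1

With probability at least $2^{-m}$, all histories are empty and $R^{\rm emp}\equiv0$. By Jensen's inequality, $\Psi\ge\lambda\mathbb E_\pi R-m\ln2$.

If $\mathrm{KL}(\rho\|\pi)>m\ln2$, then $\mathrm{RH}(\rho)\ge\mathbb E_\pi R$. This exceeds $R^\circ+\varepsilon\tau$, because $\pi$ has zero KL and so is not $\varepsilon$-optimal. Otherwise $\rho$ is not $\varepsilon$-optimal, and on the event (3) we have $\mathrm{RH}(\rho)\ge\mathbb E_\rho R>R^\circ+\varepsilon\tau$. ∎

### Proof of Theorem 5.2

(a) Apply Theorem 3.2(a) at accuracy $\varepsilon/2$. Let $\mathcal C'$ consist of its models with operator norm at most $C\sqrt\chi$, and let $\pi$ be uniform on $\mathcal C'$. All losses on $\mathcal C'$ lie in $[0,b]$ with $b=Cs\chi$. Hoeffding's lemma gives $\Psi\le\lambda^2b^2/(8m)$.

Put $H=\ln(|\mathcal C'|/\delta)$ and $\lambda=\sqrt{8mH}/b$, and let $\hat W$ minimize $R^{\rm emp}$ on $\mathcal C'$. By (3), with probability at least $1-\delta$,
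$$R(\hat W)\le\hat R:=R^{\rm emp}(\hat W)+b\sqrt{H/(2m)}.$$
Apply Hoeffding's inequality to an $(\varepsilon/2)$-optimal member of $\mathcal C'$. With probability at least $1-\delta$,
$$\hat R\le R^\circ+\varepsilon\tau/2+2b\sqrt{H/(2m)}.$$
Since $\tau\ge1$, it suffices that $m\ge8b^2H/\varepsilon^2$.

(b) For $s\ge\ln^2n$ and small $\varepsilon_0$, we have $\varepsilon^{-c\sqrt s}\ge n$, so the lower bound of Theorem 4.1 is $cn^2/\ln^3n$. That of Theorem 4.3 is at least $cn^2$. The populations in both proofs lie in $\mathcal P(n,s,\chi)$, using $\ell\le\log_2n$ for the first, and have $\mathcal M(h=0)=1/2$. Lemma 5.1 applies. ∎

## Appendix B: Related Works

The closest work is that of Guo et al. [1], from which we take the statistical model and the loss. Their LAE bound requires the population matrix $\Sigma$ and optimizes the posterior for a given Gaussian prior. Later work [8] gives closed-form solutions for a broader class of expected training losses. To our knowledge, neither the optimal KL cost of LAEs nor the cost of independent outputs had been determined.

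Pitas [9] studies the limits of mean-field Gaussian bounds for neural networks, through experiments and a quadratic approximation. Bassily et al. [10] and Livni and Moran [11] prove information and PAC-Bayes lower bounds for threshold classifiers. The idea that a shared prior saves information across related tasks goes back at least to Baxter [12]. Here no relation between the tasks is assumed, since it is forced by all outputs being coordinates of one sparse history.

Spectral sparsification [7] was applied to regression in [13, 14], and Theorem 3.2(a) follows that approach. Its additional step is a quantization whose cost does not depend on the smallest popularity. Carlson et al. [15] prove that preserving all cuts of a graph within a factor $1\pm\eta$ takes $\Omega(n\ln n/\eta^2)$ bits. Theorem 3.2(b) has the same form at $s=2$ and $\varepsilon=\eta^2$, but it assumes only a small average prediction error and covers longer histories.

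Chebyshev approximation of matrix inverses is classical [16], and the sampling step in Theorem 4.1 is Maurey's [17]. The form (7) is modeled on the Feynman–Kitaev clock construction [18], and Harrow et al. [19] encode circuits in matrix inverses. Removing signs by doubling coordinates appears in [20]. We add a realization by binary histories, with multiplicities and popularities graded so that distant items carry a constant share of the risk. The calculation in Theorem 4.3 parallels the analysis of Gaussian codebooks for non-Gaussian sources [21].

## Appendix C: Conclusions and Discussions

For LAEs, a multivariate PAC-Bayes bound can have a KL term smaller than the total for $n$ single-output bounds by a factor of $n/\operatorname{polylog}n$. This gain requires a prior that couples the outputs and is not Gaussian. Describing the model by $O(n/\varepsilon)$ weighted histories achieves the optimal cost up to a constant.

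### C.1 Limitations

The results are worst-case, and we do not claim that the hard populations resemble benchmark datasets. The two constants in the exponent of Theorem 4.1 are not matched, and the bounds of Theorem 4.3 differ by a factor of order $\sqrt s$. The lower bound of Theorem 3.2 is proved only for $s/\varepsilon\le n^{1/4}$.

The KL lower bounds do not depend on which PAC-Bayes inequality is used. Their translation into users is specific to (3) and uses populations with empty histories. We have not optimized the logarithmic factors or the running time in Theorem 5.2(a). Finally, our results do not limit priors fitted to separate training data, such as those in the experiments of [1].
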